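# An exact threshold for adjusting for unobserved covariates when genomic units have correlated Gaussian errors

Claude

*Autonomous unpublished manuscript*

## Summary

Latent variables such as cell composition confound the regression of $p$ genomic responses on covariates measured in $n$ samples. McKennan & Nicolae (2019) showed how to match, to first order, the least squares estimator that observes these variables, provided residuals are independent across units. We determine when this is possible if the residual covariance $\Sigma$ is unknown and not diagonal.

We assume Gaussian errors, independent samples, a fixed and known number of latent covariates, and bounded variances, loadings and confounding. Suppose the weakest latent eigenvalue is at least of order $\lambda\ge1$, each covariate affects at most $s$ units, and $\|\Sigma\|$ and $\max_h\sum_l|\Sigma_{hl}|^q$ are $O(r)$ for some $q\in[0,2]$. Then uniform first-order equivalence is attainable if and only if $n(s+rn^{q/2})/(p\lambda)\to0$. For $q<1$, sufficiency is proved when $\log p=o(n^{1/2})$. The threshold has no logarithmic factor. For diagonal $\Sigma$, it relaxes both the sparsity and the dimension conditions of McKennan & Nicolae by a factor $n^{1/2}$.

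*Some key words:* Approximate factor model; Confounding; Co-regulation; Sparse covariance; Unobserved covariates; Weak factors.

## 1. Introduction

A standard model for expression or methylation data $Y\in\mathbb R^{p\times n}$ is
$$
Y=BX^{\mathrm T}+LC^{\mathrm T}+E,\qquad E\sim MN_{p\times n}(0,\Sigma,I_n).\tag{1}
$$
Here $X\in\mathbb R^{n\times d}$ is observed, $C\in\mathbb R^{n\times K}$ is not, and the rows $\beta_1,\dots,\beta_p$ of $B$ are the parameters of interest. The benchmark for any adjustment is the oracle $\hat\beta_g^{\rm OLS}$, obtained by regressing the $g$th row of $Y$ on $(X\ C)$.

Wang et al. (2017) matched the oracle when the factors are pervasive. McKennan & Nicolae (2019, Theorems 1 and 2) did so when the smallest nonzero eigenvalue $\lambda_K$ of $p^{-1}P_X^\perp CL^{\mathrm T}LC^{\mathrm T}P_X^\perp$ is only bounded away from zero. With $s$ nonzero effects per covariate, they require
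$$
\Sigma\text{ diagonal},\qquad n^{3/2}/(p\lambda_K)\to0,\qquad sn^{3/2}/(p\lambda_K)\to0.\tag{2}
$$
They also need gaps between the latent eigenvalues, and either a bounded ratio of these eigenvalues or a condition linking $\Sigma$ to the loadings.

Co-regulated genes and neighbouring methylation sites make a diagonal $\Sigma$ implausible, and later work addresses this only in part. McKennan & Nicolae (2022) allow correlated samples but keep units independent. McKennan (2020) allows dependent units, with the aim of estimating the factor model itself. Bing et al. (2022) study inference on $B$ with nondiagonal $\Sigma$, but assume pervasive factors.

In econometrics, Bai & Ng (2023), Choi & Yuan (2024) and Fan et al. (2024) analyse principal components with weak factors and correlated units. Gonçalves & Perron (2020) and Jiang et al. (2025) use thresholded estimates of $\Sigma$ to correct factor-augmented regressions when $n^{3/2}/(p\lambda_K)$ stays bounded. These models have no sparse matrix $B$ that must be separated from the confounding.

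We show that, over the covariance classes defined in § 3.1 and with $\lambda_K$ at least of order $\lambda\ge1$, the oracle can be matched exactly when
$$
\epsilon_n=\frac{n(s+rn^{q/2})}{p\lambda}\longrightarrow0.\tag{3}
$$
As in the earlier theorems, $K$ is fixed and known, and the variances, loadings and confounding are bounded. No eigenvalue gap, eigenvalue ratio or bound on $B$ is needed. For $q<1$, the positive result assumes $\log p=o(n^{1/2})$. Table 1 lists four cases.

Table 1. *Necessary and sufficient conditions under the assumptions of § 3*

| Residual covariance | Condition |
|---|---|
| Diagonal | $ns=o(p\lambda)$ |
| $O(r)$ nonzero entries per row, $q=0$ | $n(s+r)=o(p\lambda)$ |
| Absolute row sums $O(r)$, $q=1$ | $ns+n^{3/2}r=o(p\lambda)$ |
| Eigenvalues $O(r)$, $q=2$ | $ns+n^{2}r=o(p\lambda)$ |

Thus the middle condition in (2) is unnecessary for independent units. It is necessary under summable correlation, and it is insufficient if only the spectrum of $\Sigma$ is bounded.

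## 2. The model, the estimator and intuition

### 2.1. Notation

We write $A_{h*}$ and $A_{*h}$ for the $h$th row and column of $A$, both as column vectors. The spectral and Frobenius norms are $\|A\|$ and $\|A\|_F$. The projection onto the image of $A$ is $P_A$, and $P_A^\perp=I-P_A$. The map ${\rm soft}_t(x)={\rm sign}(x)(|x|-t)_+$ acts entrywise, and $0^0=0$.

We write $a\lesssim b$ if $a\le\zeta b$ for some $\zeta=O_p(1)$ that does not depend on any running unit index, iteration or iterate.

### 2.2. The model and the oracle

Let $\sigma_h^2=\Sigma_{hh}$, $\Omega=(X^{\mathrm T}X)^{-1}X^{\mathrm T}C$ and $C_2=P_X^\perp C$. We suppose $C_2$ has rank $K$ and reparametrize $(L,C)$ so that $n^{-1}C_2^{\mathrm T}C_2=I_K$. The smallest eigenvalue of $\Lambda=L^{\mathrm T}L$ is then
$$
m=p\lambda_K/n,
$$
and $U=L\Lambda^{-1/2}$ has orthonormal columns. With $Y_1=YX(X^{\mathrm T}X)^{-1}$ and $\hat L^{\rm OLS}=n^{-1}YC_2$,
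$$
\hat\beta_g^{\rm OLS}=(Y_1)_{g*}-\Omega\hat L^{\rm OLS}_{g*}\sim N_d\big[\beta_g,\ \sigma_g^2\{(X^{\mathrm T}X)^{-1}+n^{-1}\Omega\Omega^{\mathrm T}\}\big].\tag{4}
$$

### 2.3. Estimating $B$ when $C$ and $\Sigma$ are unknown

Following Sun et al. (2012), we separate $Y_1$ from the residuals. Let the columns of $O\in\mathbb R^{n\times(n-d)}$ be a uniformly random orthonormal basis of the null space of $X^{\mathrm T}$. Put $N=\lfloor(n-d)/3\rfloor-K$. Take three disjoint blocks $Z_0,Z_1,Z_2$ of $N+K$ columns from $YO$, and let $S_j=N^{-1}Z_jZ_j^{\mathrm T}$.

**Algorithm 1** (Estimation with correlated units). The inputs are $K$, the bound $c$ in Assumption 2, a tuning value $\gamma$, and whether $q<1$.

(a) Let $V$ contain the first $K$ left singular vectors of $Z_0$, and set $V_{h*}=0$ whenever $\|(Z_0)_{h*}\|^2>9cN$. Let $N\hat m$ be the square of the $K$th singular value, and let $\hat Z_0$ be the best rank-$K$ approximation to $Z_0$. Put
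$$
\hat\sigma_h^2=\min\{c,\ N^{-1}\|(Z_0-\hat Z_0)_{h*}\|^2\},\qquad v_h=\|V_{h*}\|+p^{-1/2},\qquad\kappa=\hat m/\gamma.
$$
For arrays with $p$ rows, define $\|A\|_v^2=\sum_hv_h^2\|A_{h*}\|^2$ and $|b|_v=\sum_hv_h|b_h|$. For $A\in\mathbb R^{p\times K}$ and $y\in\mathbb R^p$, let
$$
\hat b(A,y)\in\arg\min_{b\in\mathbb R^p}\big\{\kappa^{1/2}\|y-(I-AV^{\mathrm T})b\|_v+|b|_v\big\}.\tag{5}
$$
Set $u=0\in\mathbb R^{p\times K}$ and $H=0\in\mathbb R^{K\times K}$. If $q\ge1$, go to Step (d).

(b) Start from $\tilde\Sigma_0=0$, put $t_i=2^{-i}c$, and iterate
$$
A_i=(S_1-\tilde\Sigma_i)V\{V^{\mathrm T}(S_1-\tilde\Sigma_i)V\}^{-1},\qquad
\tilde\Sigma_{i+1}={\rm soft}_{t_{i+1}}\{S_1-A_iV^{\mathrm T}(S_1-\tilde\Sigma_i)\}.
$$
Let $A=A_i$ for $i=\lceil(\log_2n)/4\rceil$.

(c) For $\tau=2^i(\gamma/n)^{1/2}$, with $i=\lceil\log_2n\rceil,\dots,1,0$ in turn, compute
$$
W=S_2-A(S_2V-u)^{\mathrm T}-(S_2V-u)A^{\mathrm T}+A(V^{\mathrm T}S_2V-H)A^{\mathrm T},
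$$
and then update
$$
u_{h*}\leftarrow V^{\mathrm T}\hat b(A,\ W_{*h}-Au_{h*})\quad(h=1,\dots,p),\qquad H\leftarrow V^{\mathrm T}\{W-\psi(W)\}V.
$$
Here $\psi$ acts on entry $(h,l)$ by
$$
\psi_{hl}(x)=\exp\Big(\frac{\hat\sigma_h^2\hat\sigma_l^2}{2N\theta_{hl}^2}\Big)\,\theta_{hl}\sin\Big(\frac{x}{\theta_{hl}}\Big),\qquad
\theta_{hl}=\tau\Big(\frac{v_h}{v_l}+\frac{v_l}{v_h}\Big).\tag{6}
$$

(d) Put $\hat A=(S_2V-u)(V^{\mathrm T}S_2V-H)^{-1}$. Let $\tilde B$ have columns $\hat b(\hat A,\ y-\hat AV^{\mathrm T}y)$, where $y$ runs over the columns of $Y_1$. With $\hat D=V^{\mathrm T}(Y_1-\tilde B)$, compute
$$
Y_1-\hat A\hat D,\qquad \hat\Gamma=\hat D^{\mathrm T}(V^{\mathrm T}S_2V-H)^{-1}\hat D.
$$

(e) Run Steps (a)–(d) for the three cyclic relabellings of the blocks. Let $\hat\beta_g$ be the $g$th row of the average of the three matrices $Y_1-\hat A\hat D$. Take $\hat\sigma_g$ and $\hat\Gamma$ from the first run.

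If a required inverse does not exist, the algorithm returns zero.

### 2.4. Intuition regarding Step (c) of Algorithm 1

This subsection is informal. Step (d) uses $V^{\mathrm T}Y$ as a proxy for the factors, as in the diversified projections of Fan & Liao (2022). Three quantities bias this proxy: $V^{\mathrm T}B$, $\Sigma V$ and $V^{\mathrm T}\Sigma V$. They are estimated by $V^{\mathrm T}\tilde B$, $u$ and $H$.

The first two estimates come from (5). This treats sparse effects as outliers (Sun et al., 2012), using a square-root lasso (Belloni et al., 2011) with leverage weights in the spirit of Krasker & Welsch (1982). Step (b) supplies a crude starting value. It combines residual covariance thresholding (Fan et al., 2013) with the decreasing thresholds of Netrapalli et al. (2014).

The main difficulty is $V^{\mathrm T}\Sigma V$. Thresholding at the usual level $(\log p/n)^{1/2}$ would add a factor $(\log p)^{(1-q)/2}$ to the term $rn^{q/2}$ in (3). A lower level lets through many of the $p^2$ noise entries, each carrying the error in the fitted factors.

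Formula (6) deals with this in two ways. The exponential is the Gaussian deconvolution factor for a sine (Stefanski, 1989), and it cancels the fitting error to first order. The pair-dependent level satisfies
$$
v_hv_l\theta_{hl}=\tau(v_h^2+v_l^2),\qquad v_hv_l/\theta_{hl}\le\tau^{-1}\min(v_h^2,v_l^2).\tag{7}
$$
The equality controls the bias from correlated pairs, and the inequality controls the second-order error. Both hold however unevenly the loadings are distributed, so Step (c) needs no union bound over units.

## 3. Theoretical results

### 3.1. Assumptions

**Assumption 1.** The integers $K,d\ge1$ and the exponent $q\in[0,2]$ are fixed. As $n\to\infty$, $p\to\infty$ and $n^{-1}X^{\mathrm T}X$ has a positive definite limit. The integer $s\ge1$ and the numbers $r\ge1$ and $\lambda\in[1,n]$ may depend on $n$.

**Assumption 2.** For a constant $c>1$, the nonrandom parameter $(B,L,C,\Sigma)$ lies in the set $\Theta_n(c)$ on which, in the parametrization of § 2.2:

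(a) $\lambda_K\ge\lambda/c$, $\max_h\|L_{h*}\|^2\le c$ and $\|\Omega\|^2\le c$;

(b) each column of $B$ has at most $s$ nonzero entries;

(c) $\sigma_h^2\in[c^{-1},c]$ and $\sum_l|\Sigma_{hl}|^q\le cr$ for every $h$, and $\|\Sigma\|\le cr$.

For $q<1$, item (c) is the class of Bickel & Levina (2008). The positions of the large entries of $\Sigma$ are unknown, and no ordering or block structure is assumed. For $q\le1$ the row condition implies the spectral one, and for $q=2$ the reverse holds, in each case after enlarging $c$.

**Assumption 3.** The tuning value satisfies $\gamma\to\infty$ and $\gamma\epsilon_n\to0$. If $q<1$, then $\log p=o(n^{1/2})$.

Such a $\gamma$ exists whenever (3) holds; one choice is $\gamma=\epsilon_n^{-1/2}$.

**Definition 1.** Estimators $\hat\beta_g$, possibly randomized, are *oracle equivalent* on $\Theta_n(c)$ if, for every $a>0$,
$$
\sup_{\Theta_n(c)}\ \max_g\ {\rm pr}\big(n^{1/2}\|\hat\beta_g-\hat\beta_g^{\rm OLS}\|>a\big)\to0.
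$$

It suffices to check this along every sequence of parameters and units $g=g_n$. We fix such a sequence in what follows.

### 3.2. Properties of the estimates from Steps (a) and (b) of Algorithm 1

Write $Z_j=LF_j^{\mathrm T}+E_j$, where $F_j$ contains the corresponding rows of $O^{\mathrm T}C_2$. Put $\Phi_j=N^{-1}F_j^{\mathrm T}F_j$ and $L_j=Z_jF_j(F_j^{\mathrm T}F_j)^{-1}$. Then
$$
S_j=M_j+R_j,\qquad M_j=L_j\Phi_jL_j^{\mathrm T},\qquad R_j=N^{-1}E_jP_{F_j}^\perp E_j^{\mathrm T}.
$$
Given $O$, the three blocks and $Y_1$ are independent. Moreover, $L_j\sim MN\{L,\Sigma,(N\Phi_j)^{-1}\}$ is independent of $NR_j$, which is Wishart with $N$ degrees of freedom and scale $\Sigma$.

**Lemma 1.** *Under Assumptions 1–3, $m\lesssim\hat m\lesssim m$, $\hat\sigma_g=\sigma_g+o_p(1)$ and*
$$
\max_h\|V_{h*}\|\lesssim m^{-1/2},\qquad\|(V^{\mathrm T}U)^{-1}\|\lesssim1,\qquad\sum_h(\hat\sigma_h-\sigma_h)^2\lesssim m.
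$$

**Lemma 2.** *Under Assumptions 1–3 with $q<1$, the matrices $A$ and $\delta=(I-AV^{\mathrm T})L_2$ satisfy*
$$
\|A\|_F\lesssim1,\quad\max_h\|A_{h*}\|\lesssim m^{-1/2},\quad\max_h\|\delta_{h*}\|\lesssim n^{-1/4},\quad\sum_h\|\delta_{h*}\|^4\lesssim m/n.
$$

### 3.3. Step (c) of Algorithm 1 removes the bias due to correlation

The first result is deterministic.

**Lemma 3.** *Let $A\in\mathbb R^{p\times K}$ and $y\in\mathbb R^p$ be arbitrary. If $b$ has at most $k$ nonzero entries, $4k\le\kappa$ and $16k\|A\|_v^2\le1$, then*
$$
\|V^{\mathrm T}\{\hat b(A,y)-b\}\|\le4\kappa^{1/2}\|y-(I-AV^{\mathrm T})b\|_v.
$$

For any $u$ and symmetric $H$, define the errors
$$
e=R_2V-u,\qquad f=V^{\mathrm T}R_2V-H,\qquad\eta=m^{-1/2}\|e\|_v+m^{-1}\|f\|.
$$
A superscript $+$ denotes their values after one update in Step (c).

**Lemma 4.** *Under Assumptions 1–3 with $q<1$, uniformly in $(u,H)$ and in the levels $\tau$ of Step (c),*
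$$
\eta^+\lesssim\tau/\gamma+\eta^2/\tau,\qquad\|e^+_{g*}\|\lesssim(m/\gamma)^{1/2}(\eta+n^{-1/2}).
$$

**Proposition 1.** *Under Assumptions 1–3, for any $q\in[0,2]$, the pair $(u,H)$ passed to Step (d) satisfies*
$$
\|e\|_v+\|e_{g*}\|=o_p\{(m/n)^{1/2}\},\qquad\|f\|=o_p(mn^{-1/2}).
$$

### 3.4. The estimates from Algorithm 1 are oracle equivalent

**Theorem 1.** *Under Assumptions 1–3, the estimators from Algorithm 1 are oracle equivalent on $\Theta_n(c)$. Along any sequence of parameters in $\Theta_n(c)$ and units $g$,*
$$
n^{1/2}\|\hat\beta_g-\hat\beta_g^{\rm OLS}\|=o_p(1),\tag{8}
$$
$$
\hat\sigma_g^{-1}\{(X^{\mathrm T}X)^{-1}+n^{-1}\hat\Gamma\}^{-1/2}(\hat\beta_g-\beta_g)\to N_d(0,I_d)\quad\text{in distribution}.\tag{9}
$$

*Remark 1.* Equations (8) and (9) are the conclusions of Theorems 1 and 2 of McKennan & Nicolae (2019), for a different estimator. Their assumptions imply ours with $q=r=1$ and suitable $c$, $\lambda$ and $\gamma$, so Theorem 1 covers every case that theirs cover.

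*Remark 2.* Suppose the factors are pervasive, so that $\lambda=n$, and that $\log p=o(n^{1/2})$. With $q=0$, Theorem 1 permits $o(p)$ nonzero effects of any size. It also permits each unit to be arbitrarily strongly correlated with $o(p)$ unknown others.

### 3.5. The threshold cannot be improved

**Theorem 2.** *Suppose Assumption 1 holds and $\epsilon_n\not\to0$. Then there is a constant $c$ such that no estimator is oracle equivalent on $\Theta_n(c)$.*

Theorems 1 and 2 give the claim made in § 1. Under Assumption 1, with $\log p=o(n^{1/2})$ if $q<1$, oracle equivalent estimators exist for every $c$ if and only if (3) holds. For independent units no growth condition on $p$ is needed.

**Corollary 1.** *Suppose Assumption 1 holds and restrict $\Theta_n(c)$ to diagonal $\Sigma$. Oracle equivalent estimators exist for every $c$ if and only if $ns/(p\lambda)\to0$.*

## 4. Discussion

The quantity $m=p\lambda_K/n$ can be read as the effective number of units that carry the weakest factor. Condition (3) says that this number must dominate two others. One is the number of units affected by $X$. The other is $rn^{q/2}$, which bounds, up to a constant, the number of units whose covariance with a given unit exceeds the sampling error $n^{-1/2}$.

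Our results are asymptotic, and we report no numerical experiments. The estimator is randomized, needs the bound $c$, and works with $p\times p$ matrices when $q<1$. A preset choice such as $\gamma=\log\log n$ covers $\epsilon_n=o(1/\log\log n)$, but reaching the threshold itself requires $\gamma$ to diverge more slowly than $1/\epsilon_n$. We have not treated $\lambda_K\to0$, unknown $K$ or non-Gaussian errors.

## Supplementary material

### S1. Preliminaries

Assumptions 1–3 give
$$
p/n\le cm,\qquad m\le cp,\qquad s+rn^{q/2}=o(m/\gamma),\qquad\max_h\|U_{h*}\|^2\le c/m.\tag{S1}
$$
The matrix $n^{-1/2}O^{\mathrm T}C_2$ is uniform among matrices with orthonormal columns, so $\Phi_j=I+o_p(1)$. We condition on $O$ in §§ S1–S7 and write $\Xi_j=R_j-\Sigma$.

We use three standard facts. See Vershynin (2018) for the first two and Boucheron et al. (2013, Theorem 3.20) for the third.

**(G1)** If $G$ has $O(n)$ independent $N(0,\Sigma')$ columns, then $\mathbb E\|G\|^2=O({\rm tr}\,\Sigma'+n\|\Sigma'\|)$ and
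$$
\|G^{\mathrm T}G-({\rm tr}\,\Sigma')I\|=O_p(n^{1/2}\|\Sigma'\|_F+n\|\Sigma'\|).
$$
These follow from the Hanson–Wright inequality on a net of the unit sphere.

**(G2)** For fixed vectors $a,b$, the ratio $a^{\mathrm T}\Xi_jb/(a^{\mathrm T}\Sigma a\;b^{\mathrm T}\Sigma b)^{1/2}$ has $L^4$ norm $O(n^{-1/2})$. If $\log p=O(n)$, the maximum of $O(p^2)$ such ratios in absolute value is $O_p\{(\log p/n)^{1/2}\}$. These follow from Bernstein's inequality. The entries of $L_j-L$ obey the same two bounds.

**(G3)** If $G$ has independent $N(0,\Sigma)$ columns and $F$ is continuously differentiable, then ${\rm var}\,F(G)\le\mathbb E\|\Sigma^{1/2}\nabla F(G)\|_F^2$.

### S2. Proof of Lemma 1

Omit the block index $0$. By (G1) and (S1), $\|E\|\lesssim(nm)^{1/2}$ and $\|E^{\mathrm T}U\|\lesssim(nr)^{1/2}$. We have
$$
Z^{\mathrm T}Z=\tilde F\Lambda\tilde F^{\mathrm T}+E^{\mathrm T}P_U^\perp E,\qquad\tilde F=F+E^{\mathrm T}U\Lambda^{-1/2}.
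$$
Since $\|\tilde F-F\|=o_p(n^{1/2})$, the first term has rank $K$ and $K$th eigenvalue at least $Nm\{1-o_p(1)\}$. Also $\|P_{\tilde F}-P_F\|=o_p(1)$. Hence $m\lesssim\hat m$, and Weyl's inequality applied to $Z=LF^{\mathrm T}+E$ gives $\hat m\lesssim m$.

Because $\|\Sigma\|_F^2\le\|\Sigma\|\,{\rm tr}\,\Sigma=O(pr)$, the second term differs from a multiple of the identity by $O_p\{(npr)^{1/2}+nr\}=o_p(nm)$. Let $\mathcal V$ contain the first $K$ right singular vectors of $Z$. The Davis–Kahan theorem gives $\|P_{\mathcal V}-P_F\|=o_p(1)$, and so $\|(F^{\mathrm T}\mathcal V)^{-1}\|\lesssim n^{-1/2}$.

Let $V^\circ$ be $V$ before any rows are set to zero. It has the same image as
$$
\tilde U=Z\mathcal V(F^{\mathrm T}\mathcal V)^{-1}\Lambda^{-1/2}=U+EJ,\qquad\|J\|\lesssim(nm)^{-1/2}.
$$
Here $U^{\mathrm T}\tilde U=I+o_p(1)$ and $\|\tilde U\|\lesssim1$. Therefore $V^\circ=\tilde UJ'$, where $J'$ and its inverse are $O_p(1)$. In particular, $\|(U^{\mathrm T}V^\circ)^{-1}\|\lesssim1$.

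A retained row has $\|E_{h*}\|\lesssim n^{1/2}$, so $\|V_{h*}\|\lesssim m^{-1/2}$. A discarded row has $\|E_{h*}\|^2>3cN$ once $\Phi$ is close to $I$, and this event has probability $o(1)$ uniformly in $h$. The discarded rows of $U$ thus have total squared norm $o_p(1)$. It follows that $U^{\mathrm T}V=U^{\mathrm T}V^\circ+o_p(1)$.

Next,
$$
N^{-1}\|P_{\mathcal V}^\perp Z_{g*}\|^2=N^{-1}\|P_F^\perp Z_{g*}\|^2+o_p(1)=\sigma_g^2+o_p(1).
$$
Finally, $\hat Z-LF^{\mathrm T}$ has rank at most $2K$ and norm at most $2\|E\|$. Truncation at $c$ cannot increase $|\hat\sigma_h-\sigma_h|$, so
$$
\sum_h(\hat\sigma_h-\sigma_h)^2\le\frac{16K\|E\|^2}{N}+2\sum_h\big(N^{-1/2}\|E_{h*}\|-\sigma_h\big)^2\lesssim m+p/n\lesssim m.\qquad\square
$$

We record some consequences. First, $\|V\|\le1$, $\sum_hv_h^2=O(1)$ and $\max_hv_h\lesssim m^{-1/2}$. For $j=1,2$, put
$$
T_j=\Phi_jL_j^{\mathrm T}V,\qquad G_j=V^{\mathrm T}M_jV,\qquad U_j=L_j(V^{\mathrm T}L_j)^{-1}.
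$$
Then $M_jV=L_jT_j=U_jG_j$ and $M_j=U_jG_jU_j^{\mathrm T}$.

As $V$ is independent of $L_j$, we have $\|V^{\mathrm T}(L_j-L)\|\lesssim(r/n)^{1/2}$. Hence $V^{\mathrm T}L_j\Lambda^{-1/2}=V^{\mathrm T}U+o_p(1)$. Also $\|L_j\Lambda^{-1/2}\|_F^2\lesssim1+p/(nm)\lesssim1$. These give
$$
\|(V^{\mathrm T}L_j)^{-1}\|+\|T_j^{-1}\|\lesssim m^{-1/2},\qquad\|G_j^{-1}\|\lesssim m^{-1},\qquad\|U_j\|_F\lesssim1.\tag{S2}
$$
For any $e$ and $f$ with $G_j+f$ invertible,
$$
(M_jV+e)(G_j+f)^{-1}=U_j+(e-U_jf)(G_j+f)^{-1}.\tag{S3}
$$

### S3. Proof of Lemma 2

We show that, with probability tending to one, every $\Delta=\Sigma-\tilde\Sigma_i$ in Step (b) is symmetric and satisfies
$$
|\Delta_{hl}|\le\min(|\Sigma_{hl}|,2t_i).\tag{S4}
$$
This is true for $i=0$. Suppose it holds for $i$. The absolute row sums of $\Delta$, and hence $\|\Delta\|$, are then at most $cr(2t_i)^{1-q}=o(mt_i)$.

Within this proof, put $e=(\Xi_1+\Delta)V$, $f=V^{\mathrm T}e$ and $a=e-U_1f$. All thresholds are at least of order $n^{-1/4}$, so $(\log p/n)^{1/2}=o(t_i)$. By (G2), Lemma 1 and (S2),
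$$
\max_{h,l}|(\Xi_1)_{hl}|=o_p(t_i),\quad\max_h\|(U_1)_{h*}\|\lesssim m^{-1/2},\quad\|f\|=o_p(mt_i),\quad\max_h\|a_{h*}\|=o_p(m^{1/2}t_i).
$$
The $o_p(1)$ factors here are bounded by one random variable that does not depend on $i$.

By (S3), $A_i=U_1+a(G_1+f)^{-1}$. The fitted matrix $A_iV^{\mathrm T}(S_1-\tilde\Sigma_i)$ equals $A_i(G_1+f)A_i^{\mathrm T}$. It is symmetric, and it differs from $M_1$ by
$$
U_1fU_1^{\mathrm T}+aU_1^{\mathrm T}+U_1a^{\mathrm T}+a(G_1+f)^{-1}a^{\mathrm T},
$$
whose entries are uniformly $o_p(t_i)$. The matrix being thresholded is therefore entrywise within $t_{i+1}$ of $\Sigma$. If $|x-y|\le t$, then $|y-{\rm soft}_t(x)|\le\min(|y|,2t)$. This proves (S4) for $i+1$.

Now take the final $i$. The bounds above give $\max_h\|A_{h*}\|\lesssim m^{-1/2}$. They also give $\|A\|_F\lesssim1$, because $\|e\|_F\lesssim(pr/n)^{1/2}+\|\Delta\|\lesssim m$.

Put $P=I-AV^{\mathrm T}$. This matrix annihilates $(S_1-\tilde\Sigma_i)V=L_1T_1+e$, so
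$$
\delta=\xi-AV^{\mathrm T}\xi-P\Delta VT_1^{-1},\qquad\xi=L_2-L_1-\Xi_1VT_1^{-1}.
$$
By (G2) and (S2),
$$
\max_h\|\xi_{h*}\|\lesssim n^{-1/4},\qquad\sum_h\|\xi_{h*}\|^4\lesssim p/n^2\lesssim m/n,\qquad\|V^{\mathrm T}\xi\|\lesssim(m/n)^{1/2}.
$$
The absolute row sums of $\Delta$ are $O(mn^{-1/4})$. Hence $\delta-\xi$ has rows of norm $\lesssim n^{-1/4}$ and Frobenius norm $\lesssim m^{1/2}n^{-1/4}$. The fourth powers of its row norms therefore sum to $O_p(m/n)$. $\square$

### S4. Proof of Lemma 3

Let $P=I-AV^{\mathrm T}$, $\xi=y-Pb$ and $x=\hat b(A,y)-b$. Let $x_S$ be the restriction of $x$ to the support of $b$. Comparing the objective (5) at its minimizer and at $b$ gives
$$
\kappa^{1/2}\|Px\|_v+|x|_v\le2\kappa^{1/2}\|\xi\|_v+2|x_S|_v.
$$
Since $\|V^{\mathrm T}x\|\le|x|_v$,
$$
2|x_S|_v\le2k^{1/2}\|x\|_v\le2k^{1/2}\big(\|Px\|_v+\|A\|_v|x|_v\big)\le\kappa^{1/2}\|Px\|_v+|x|_v/2.
$$
Thus $\|V^{\mathrm T}x\|\le|x|_v\le4\kappa^{1/2}\|\xi\|_v$. $\square$

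### S5. Proof of Lemma 4

Write $R=R_2$, $P=I-AV^{\mathrm T}$ and $Q=PM_2P^{\mathrm T}=\delta\Phi_2\delta^{\mathrm T}$. Expectations below are conditional on $(Z_0,Z_1,L_2)$. This fixes $V$, $A$, $Q$ and $\psi$, and leaves the law of $R$ unchanged.

Substituting $S_2V-u=M_2V+e$ and $V^{\mathrm T}S_2V-H=G_2+f$ gives
$$
W=R+Q-D,\qquad D=Ae^{\mathrm T}+\tilde eA^{\mathrm T},\qquad\tilde e=e-Af.\tag{S5}
$$
By Lemma 2,
$$
\|A\|_v\lesssim m^{-1/2},\qquad\|e\|_v+\|\tilde e\|_v\lesssim m^{1/2}\eta,\qquad\max_{h,l}|Q_{hl}|\lesssim n^{-1/2}.
$$

*Step 1: the update of $u$.* Let $b^{(h)}$ keep the entries of $\Sigma_{*h}$ that exceed $n^{-1/2}$ in absolute value. There are at most $crn^{q/2}=o(m/\gamma)$ of them. Put $z^{(h)}=R_{*h}-b^{(h)}$.

The remaining entries of $\Sigma_{*h}$ have absolute sum at most $crn^{(q-1)/2}$. With (G2) and (S1), this yields
$$
\mathbb E\|z^{(h)}\|_v^2\lesssim\frac1n,\qquad\mathbb E\|V^{\mathrm T}z^{(h)}\|^2\lesssim\frac rn+\frac{r^2n^{q-1}}m\lesssim\frac m{\gamma n}.\tag{S6}
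$$
Since $u_{h*}+e_{h*}=V^{\mathrm T}R_{*h}$, equation (S5) gives
$$
W_{*h}-Au_{h*}-Pb^{(h)}=Pz^{(h)}+Q_{*h}-\tilde eA_{h*}.
$$
With probability tending to one, Lemma 3 applies to every $h$. We obtain
$$
\|e^+_{h*}\|\lesssim\|V^{\mathrm T}z^{(h)}\|+(m/\gamma)^{1/2}\big(\|z^{(h)}\|_v+n^{-1/2}+\eta\big).
$$
The vectors $z^{(h)}$ do not depend on $(u,H,\tau)$. Apply Markov's inequality and (S6), once for $h=g$ and once to the sum of squares with weights $v_h^2$. This gives
$$
\|e^+_{g*}\|+\|e^+\|_v\lesssim(m/\gamma)^{1/2}(\eta+n^{-1/2}).\tag{S7}
$$

*Step 2: expansion of the update of $H$.* By (S5),
$$
f^+=V^{\mathrm T}\{\psi(R+Q-D)-(Q-D)\}V.
$$
Let $J_{hl}=\psi_{hl}'(R_{hl})-1$, and let $\circ$ denote the entrywise product. The exponential in (6) is bounded, so $|\psi_{hl}''|\lesssim1/\theta_{hl}$. Taylor's theorem gives
$$
\big\|f^+-V^{\mathrm T}\{\psi(R)+J\circ(Q-D)\}V\big\|\lesssim\mathcal R,\qquad\mathcal R=\sum_{h,l}\frac{v_hv_l}{\theta_{hl}}(Q-D)_{hl}^2.
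$$
Use the inequality in (7). Bound $\min(v_h^2,v_l^2)$ by $v_hv_l$ for $Q$, by $v_l^2$ for $Ae^{\mathrm T}$, and by $v_h^2$ for $\tilde eA^{\mathrm T}$. Then
$$
\tau\mathcal R\lesssim\Big(\sum_hv_h\|\delta_{h*}\|^2\Big)^2+\|A\|_F^2\big(\|e\|_v^2+\|\tilde e\|_v^2\big)\lesssim m/n+m\eta^2,
$$
by the Cauchy–Schwarz inequality and Lemma 2. As $\tau^2\ge\gamma/n$,
$$
\mathcal R\lesssim m(\tau/\gamma+\eta^2/\tau).\tag{S8}
$$

*Step 3: the means of $\psi(R)$ and $J$.* Fix $(h,l)$, possibly with $h=l$, and write $\theta=\theta_{hl}$. The characteristic function of a product of jointly normal variables gives $\mathbb E\exp({\rm i}R_{hl}/\theta)=\varphi(\Sigma_{hl})$, where
$$
\varphi(x)=\Big\{1-\frac{2{\rm i}x}{N\theta}+\frac{\sigma_h^2\sigma_l^2-x^2}{(N\theta)^2}\Big\}^{-N/2}.
$$
For $|x|\le\sigma_h\sigma_l$, the expression in braces has real part at least one. Hence $|\varphi|\le1$ and $|\varphi'|\lesssim1/\theta$. Also $\varphi(0)$ is real, with
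$$
\log\varphi(0)=-\frac{\sigma_h^2\sigma_l^2}{2N\theta^2}+O(N^{-3}\theta^{-4}).
$$
Put $a_h=|\hat\sigma_h-\sigma_h|+n^{-1}$, so that $\sum_ha_h^2\lesssim m$. Taking imaginary and real parts,
$$
|\mathbb E\psi_{hl}(R_{hl})|\lesssim\min(\theta,|\Sigma_{hl}|),\qquad|\mathbb EJ_{hl}|\lesssim\min\Big(1,\frac{|\Sigma_{hl}|}\theta\Big)+\frac{a_h+a_l}{n\theta^2}.
$$
By (7), (S1) and $\theta_{hl}\ge\tau$,
$$
\sum_{h,l}v_hv_l\min(\theta_{hl},|\Sigma_{hl}|)\le\sum_{h,l}(v_h^2+v_l^2)\min(\tau,|\Sigma_{hl}|)\lesssim r\tau^{1-q}\lesssim m\tau/\gamma,
$$
$$
\sum_{h,l}\frac{v_hv_l(a_h+a_l)^2}{n^2\theta_{hl}^3}\lesssim\frac m{n^2\tau^3}\lesssim m\tau/\gamma.
$$
Now use $|\mathbb EJ_{hl}|\,|x|\le\theta_{hl}(\mathbb EJ_{hl})^2+x^2/\theta_{hl}$ with $x=(Q-D)_{hl}$. The last three displays give
$$
\big\|V^{\mathrm T}\{\mathbb E\psi(R)+(\mathbb EJ)\circ(Q-D)\}V\big\|\lesssim m\tau/\gamma+\mathcal R.\tag{S9}
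$$

*Step 4: the fluctuations.* Write $R=N^{-1}GG^{\mathrm T}$, where $G$ has $N$ independent $N(0,\Sigma)$ columns. By (G1), $\mathbb E\|G\|^2=O(nm)$. Let $\phi_{hl}$ be continuously differentiable functions with $|\phi_{hl}'|\le\alpha_{hl}$. We claim that
$$
{\rm var}\sum_{h,l}\phi_{hl}(R_{hl})\lesssim\frac{rm}n\sum_{h,l}\alpha_{hl}^2,\qquad{\rm var}\sum_l\phi_{hl}(R_{hl})\lesssim\frac mn\sum_l\alpha_{hl}^2\quad\text{for each }h.\tag{S10}
$$
Let $\Pi_{hl}=\phi_{hl}'(R_{hl})$. The gradient of the first sum is $N^{-1}(\Pi+\Pi^{\mathrm T})G$, so (G3) gives the first bound.

The gradient of the second sum is $N^{-1}(\iota_h\Pi_{h*}^{\mathrm T}G+\Pi_{h*}G_{h*}^{\mathrm T})$, where $\iota_h$ is the $h$th coordinate vector. After multiplication by $\Sigma^{1/2}$, its Frobenius norm is at most
$$
N^{-1}\|\Pi_{h*}\|\big(\sigma_h\|G\|+\|\Sigma\|^{1/2}\|G_{h*}\|\big).
$$
This gives the second bound.

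Let $\bar J=J-\mathbb EJ$, and define
$$
\mathcal F_\tau=V^{\mathrm T}\{\psi(R)-\mathbb E\psi(R)+\bar J\circ Q\}V,\qquad\mathcal Y_{h,\tau}=\sum_l\bar J_{hl}A_{l*}V_{l*}^{\mathrm T}.
$$
Both have mean zero, and neither depends on $(u,H)$.

Since $|Q_{hl}|\lesssim\theta_{hl}$, the first bound in (S10) applies to each entry of $\mathcal F_\tau$ with $\alpha_{hl}\lesssim v_hv_l$. The second applies to each entry of $\mathcal Y_{h,\tau}$ with $\alpha_{hl}\lesssim\|A_{l*}\|v_l/\theta_{hl}\le\|A_{l*}\|v_h/\tau$. Thus
$$
\mathbb E\|\mathcal F_\tau\|^2\lesssim rm/n,\qquad\mathbb E\|\mathcal Y_{h,\tau}\|^2\lesssim mv_h^2/(n\tau^2).
$$
The levels satisfy $\sum_\tau\tau^{-2}\le2n/\gamma$. By Markov's inequality and $r\lesssim m/\gamma$,
$$
\sum_\tau\tau^{-2}\|\mathcal F_\tau\|^2\lesssim m^2/\gamma^2,\qquad\sum_\tau\sum_h\|\mathcal Y_{h,\tau}\|^2\lesssim m/\gamma.
$$
In particular, $\|\mathcal F_\tau\|\lesssim m\tau/\gamma$ at all levels simultaneously. Moreover, for every $x\in\mathbb R^{p\times K}$,
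$$
\big\|V^{\mathrm T}\{\bar J\circ(xA^{\mathrm T})\}V\big\|=\Big\|\sum_hV_{h*}x_{h*}^{\mathrm T}\mathcal Y_{h,\tau}\Big\|\lesssim(m/\gamma)^{1/2}\|x\|_v.
$$
As $\bar J$ is symmetric, this bounds both terms of $D$. Hence $\|V^{\mathrm T}(\bar J\circ D)V\|\lesssim m\eta\gamma^{-1/2}$.

*Step 5: conclusion.* Combining Step 4 with (S8) and (S9),
$$
m^{-1}\|f^+\|\lesssim\tau/\gamma+\eta^2/\tau+\eta\gamma^{-1/2}.
$$
Add (S7), and use $(\gamma n)^{-1/2}\le\tau/\gamma$ and $\eta\gamma^{-1/2}\le\tau/\gamma+\eta^2/\tau$. $\square$

### S6. Proof of Proposition 1

When $u=0$ and $H=0$, we have $e=\Sigma V+\Xi_2V$. By (G2),
$$
\|\Xi_2V\|_v+\|(\Xi_2V)_{g*}\|\lesssim(r/n)^{1/2},\qquad\|f\|\lesssim r.
$$

Suppose $q\ge1$. Then $r=o(mn^{-1/2})$, which gives the bound on $f$. The vector $(v_l)$ has $\ell_2$ norm $O(1)$ and $\ell_\infty$ norm $O_p(m^{-1/2})$. By interpolation, its norm in the exponent conjugate to $q$ is $O_p(m^{1/2-1/q})$. Hölder's inequality now gives
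$$
\max_h\|(\Sigma V)_{h*}\|\lesssim m^{1/2}(r/m)^{1/q}=o\{(m/n)^{1/2}\},
$$
which completes this case.

Suppose $q<1$. Initially $\eta=o_p(1)$, because $\|\Sigma V\|_v\lesssim rm^{-1/2}$. The first level is at least $\gamma^{1/2}$, so $\eta\le\tau\gamma^{-1/2}$ at that level with probability tending to one.

Let $\zeta=O_p(1)$ be the factor in Lemma 4. If $\eta\le\tau\gamma^{-1/2}$, then $\eta^+\le2\zeta\tau/\gamma$. On the event $4\zeta\le\gamma^{1/2}$, this is at most $(\tau/2)\gamma^{-1/2}$. The inequality therefore holds at every level.

The last update starts with $\eta\le n^{-1/2}$. It ends with $\eta^+\lesssim(\gamma n)^{-1/2}$ and $\|e^+_{g*}\|\lesssim\{m/(\gamma n)\}^{1/2}$. $\square$

### S7. Proof of Theorem 1

Consider one run. By (S3),
$$
\hat A=U_2+(e-U_2f)(G_2+f)^{-1}.
$$
Since $\|L_2\|_v+\|(L_2)_{g*}\|\lesssim1$, (S2) and Proposition 1 give
$$
\|U_2\|_v+\|(U_2)_{g*}\|+\|\hat A\|_v+\|\hat A_{g*}\|\lesssim m^{-1/2}.
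$$
Put $\hat L=\hat AV^{\mathrm T}L_2$. As $G_2^{-1}V^{\mathrm T}L_2=T_2^{-1}$,
$$
\hat L-L_2=(e-U_2f)(I+G_2^{-1}f)^{-1}T_2^{-1}.
$$
Therefore
$$
\|\hat L-L_2\|_v+\|(\hat L-L_2)_{g*}\|=o_p(n^{-1/2}).\tag{S11}
$$

Let $y$, $b$, $\tilde b$ and $\omega$ be corresponding columns of $Y_1$, $B$, $\tilde B$ and $\Omega^{\mathrm T}$. Then $y=b+L_2\omega+\xi$, where $\xi\sim N(0,\nu\Sigma)$ with $\nu\lesssim1/n$, independently of $Z_0$. Hence $\|\xi\|_v\lesssim n^{-1/2}$ and $\|V^{\mathrm T}\xi\|\lesssim(r/n)^{1/2}$. It follows that
$$
\|(I-\hat AV^{\mathrm T})(y-b)\|_v=\|(L_2-\hat L)\omega+\xi-\hat AV^{\mathrm T}\xi\|_v\lesssim n^{-1/2}.
$$
Lemma 3 with $k=s$ gives $\|V^{\mathrm T}(\tilde b-b)\|\lesssim\{m/(\gamma n)\}^{1/2}$. Consequently,
$$
\hat D=V^{\mathrm T}L_2\Omega^{\mathrm T}+o_p\{(m/n)^{1/2}\}.\tag{S12}
$$
By (S11) and (S12), the $g$th row of $Y_1-\hat A\hat D$ is $(Y_1)_{g*}-\Omega(L_2)_{g*}+o_p(n^{-1/2})$.

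Averaging over the three runs replaces $L_2$ by $\bar L=(L_0+L_1+L_2)/3$. The vector $(\bar L-\hat L^{\rm OLS})_{g*}$ is centred normal, with covariance $\sigma_g^2$ times
$$
\sum_j\{(3N\Phi_j)^{-1}-n^{-1}I\}^2N\Phi_j+n^{-2}\Big(nI-N\sum_j\Phi_j\Big)=o_p(n^{-1}).
$$
Comparison with (4) proves (8). The sequence of parameters and units was arbitrary, so oracle equivalence follows.

Finally, $L_2^{\mathrm T}VG_2^{-1}V^{\mathrm T}L_2=\Phi_2^{-1}$ and $\|G_2^{-1/2}fG_2^{-1/2}\|=o_p(1)$. With (S2) and (S12), these give $\hat\Gamma=\Omega\Omega^{\mathrm T}+o_p(1)$. The covariance in (4) has eigenvalues of exact order $n^{-1}$. Hence (9) follows from (4), (8), Lemma 1 and Slutsky's theorem. $\square$

### S8. Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Put $\mu=p\lambda/n\le p$ and $k=\lceil\mu/(4K)\rceil$. Along a subsequence, and for some $a>0$, either $s\ge a\mu$ or $rn^{q/2}\ge a\mu$.

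In both constructions, factors $2,\dots,K$ have loading one on disjoint sets of $k$ units outside $\{1,\dots,k+1\}$, and loading zero elsewhere. Their columns in $C$ are fixed, have norm $n^{1/2}$, and are orthogonal to $X$ and to each other. Only the first column of $B$ can be nonzero. Let $x=X_{*1}$.

*Case 1: $s\ge a\mu$.* Take $\Sigma=I$, and let $L_{*1}$ be the indicator of the first $\min(s,k)$ units. Let $z$ have norm $n^{1/2}$ and be orthogonal to $X$ and to the other factors. Consider
$$
(B_{*1},C_{*1})=(L_{*1},\ z),\qquad(B_{*1},C_{*1})=(0,\ z+x).
$$
Both parameters lie in $\Theta_n(c)$ for a large constant $c$, and they give $Y$ the same law. By (4), an oracle equivalent estimator of $B_{11}$ would converge in probability to both $1$ and $0$, which is impossible.

*Case 2: $rn^{q/2}\ge a\mu$.* Let $\ell$ be the indicator of units $2,\dots,k+1$, let $\iota$ be the first coordinate vector, and put $t=n^{-1/2}$. Draw $C_{*1}=x+z$ with $z\sim N(0,I_n)$. Consider
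$$
\begin{aligned}
\mathcal H_0:&\quad B_{*1}=t\iota,&&L_{*1}=\ell,&&\Sigma=I+(t\ell+\iota)(t\ell+\iota)^{\mathrm T}+t^2\iota\iota^{\mathrm T},\\
\mathcal H_1:&\quad B_{*1}=0,&&L_{*1}=\ell+t\iota,&&\Sigma=I+t^2\ell\ell^{\mathrm T}+\iota\iota^{\mathrm T}.
\end{aligned}
$$
Under either hypothesis, the variances lie in $[1,3]$. Each row of $\Sigma$ has at most $k$ nonzero off-diagonal entries, each at most $t$, and $\|\Sigma\|\le3+kt^2$. Since
$$
kt^2\le kt^q\le(\mu+1)n^{-q/2}\le r/a+1,
$$
Assumption 2(c) holds for large $c$. Also $n^{-1}C_2^{\mathrm T}C_2\to I$ and $\|\Omega\|\to1$ in probability. So, for a large constant $c$, the parameter lies in $\Theta_n(c)$ with probability tending to one.

The two hypotheses have the same value of $B_{*1}+L_{*1}$ and the same value of $L_{*1}L_{*1}^{\mathrm T}+\Sigma$. After integrating over $z$, they therefore give $Y$ the same Gaussian law.

Suppose $\hat B_{11}$ is oracle equivalent. By (4), given $z$, the variable $n^{1/2}\hat B_{11}^{\rm OLS}$ is normal with mean $1$ under $\mathcal H_0$ and mean $0$ under $\mathcal H_1$. Its variance is bounded on $\Theta_n(c)$. Hence, for some constant $a'>0$,
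$$
{\rm pr}_0(n^{1/2}\hat B_{11}\le1/2)\le{\rm pr}_0(n^{1/2}\hat B_{11}^{\rm OLS}\le1)+o(1)=1/2+o(1),
$$
$$
{\rm pr}_1(n^{1/2}\hat B_{11}\le1/2)\ge{\rm pr}_1(n^{1/2}\hat B_{11}^{\rm OLS}\le1/4)-o(1)\ge1/2+a'-o(1).
$$
The two left-hand sides are equal, which is a contradiction. $\square$

*Proof of Corollary 1.* Necessity follows from Case 1, in which $\Sigma=I$. For sufficiency, apply Theorem 1 with $r=1$. When $p\le n^2$, take $q=0$, so that $\epsilon_n\le2ns/(p\lambda)$. When $p>n^2$, take $q=1$, so that $\epsilon_n\le ns/(p\lambda)+n^{-1/2}$. $\square$
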